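\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\Sspace}{\mathcal S}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\begin{frontmatter}
\title{Fuzzy vectors from rank factorizations:\\
A short proof of the characterization by affine consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\small
A mean and a possibly singular covariance can be summarized by a fuzzy vector, that is, by a fuzzy set with nonempty compact convex cuts. Schneider and Schneider proved that a rule for doing so in all dimensions commutes with invertible affine maps and with the addition of zero coordinates exactly when its cuts are Mahalanobis ellipsoids about the mean, with radii depending only on the level and the covariance rank. We give a shorter proof of the full theorem. A rank factorization exhibits each moment pair of rank \(p\ge1\) as an injective affine image of the standard pair \((0,I_p)\), and one matrix identity then serves both directions. The proof needs no support functions, no analysis of the null directions of a nonzero covariance, and no comparison of radii between dimensions. It also determines all such rules with values in arbitrary fuzzy sets.
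\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Often a mean \(\mu\) and a covariance \(\Sigma\) are all that is known about an uncertain vector. Schneider and Schneider \cite{SS} study the rules that turn such a pair into a fuzzy vector with compact convex cuts. They call a rule \emph{affine-consistent} if it respects invertible affine changes of coordinates and the addition of coordinates that are identically zero. Their main result \cite[Theorem~3.4]{SS} identifies these rules. The cuts are Mahalanobis ellipsoids, and their radii are given by one function of the level for each positive rank.

The proof in \cite{SS} works in the ambient space \(\R^d\). It first confines the cuts to the affine subspace \(\mu+\Img\Sigma\), then finds their shape, and finally shows that their radii do not depend on \(d\). Support functions identify the ellipsoids, once for necessity and once for sufficiency.

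We start in \(\R^p\) instead, where \(p=\rank\Sigma\ge1\). Write \(\Sigma=LL^\top\) with \(L\in\R^{d\times p}\), and call \(F(z)=\mu+Lz\) a \emph{frame}. A consistent rule \(\Phi\) satisfies
\[
   \Phi(\mu,\Sigma)=F\cdot\Phi(0,I_p).
\]
The right-hand side lives on \(\mu+\Img\Sigma\) by construction, and \(\Phi(0,I_p)\) does not involve \(d\), so the first and the last task disappear. The cuts of \(\Phi(0,I_p)\) are balls by symmetry, and every frame sends the ball of radius \(r\) to the Mahalanobis ellipsoid of radius \(r\). This is necessity. Sufficiency holds because a frame followed by an injective affine map is again a frame.

\paragraph{Our contributions}
We prove the characterization in this way under its original hypotheses, including singular and zero covariances, the level \(\alpha=0\), and uniqueness of the radii (Theorem~\ref{thm:main}). As a by-product we describe all affine-consistent rules when nothing is assumed about the membership functions (Proposition~\ref{prop:general}).

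\paragraph{Related work}
The theorem, its terminology and the only earlier proof known to us are due to Schneider and Schneider \cite{SS}. We retain, with proofs, their reformulation of consistency through injective maps, their rotation argument for a ball, and their scaling argument for \(\Sigma=0\). As they point out, the rotation argument is familiar from the study of depth regions of elliptical laws by Liu and Singh \cite{LiuSingh} and Zuo and Serfling \cite{ZuoSerfling}.

Our tools are classical. Cambanis, Huang and Simons \cite{CHS} use a rank factorization to represent a possibly singular elliptical law as the image of a spherical one, and we borrow this device for assignment rules. The identity \(L^\top(LL^\top)^+L=I_p\) for injective \(L\) belongs to the standard theory of generalized inverses \cite{RaoMitra}. Equivariance across dimensions is also used by Virta \cite{Virta}, for scatter functionals and with rank-deficient maps admitted.

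\paragraph{Paper organization}
Section~\ref{sec:prelim} fixes notation and proves the one lemma that we need. Section~\ref{sec:affine} contains the proof of the theorem, a comparison with the original argument, and the extension to arbitrary fuzzy sets. Section~\ref{sec:conclusion} comments on scope.

\section{Preliminaries and basic concepts}\label{sec:prelim}

\subsection{Fuzzy vectors}
A \emph{fuzzy set} \(\xi\) on \(\R^d\) is given by any function \(\pi_\xi:\R^d\to[0,1]\). It is determined by its \emph{cuts}, which are \(C_\alpha(\xi):=\{\pi_\xi\ge\alpha\}\) for \(0<\alpha\le1\) and \(C_0(\xi):=\overline{\{\pi_\xi>0\}}\). These definitions give
\begin{equation}\label{eq:cuts}
   C_\alpha(\xi)=\bigcap_{0<\gamma<\alpha}C_\gamma(\xi)\quad(\alpha>0),
   \qquad
   C_0(\xi)=\overline{\bigcup_{\gamma>0}C_\gamma(\xi)}.
\end{equation}

\begin{definition}[Fuzzy vector]
A fuzzy set on \(\R^d\) is a \emph{fuzzy vector} if its cuts at all levels \(0\le\alpha\le1\) are nonempty, compact and convex. These fuzzy sets form the class \(\F_d\) of \cite[Definition~2.1]{SS}.
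\end{definition}

\subsection{Affine transformations}
Let \(\M_d\) be the set of \emph{moment pairs} \(\theta=(\mu,\Sigma)\) with \(\mu\in\R^d\) and \(\Sigma\in\R^{d\times d}\) symmetric positive semidefinite. An injective affine map \(T(x)=Ax+b\) from \(\R^d\) to \(\R^m\) acts on moment pairs by
\[
   T_*\theta:=(A\mu+b,A\Sigma A^\top).
\]
It acts on fuzzy sets by the extension principle, which for injective \(T\) says that \(\pi_{T\cdot\xi}(Tx)=\pi_\xi(x)\) and that \(\pi_{T\cdot\xi}\) vanishes off the range of \(T\). Both actions respect composition, and
\begin{equation}\label{eq:image}
   C_\alpha(T\cdot\xi)=T\,C_\alpha(\xi),\qquad 0\le\alpha\le1.
\end{equation}
For \(\alpha>0\) this is immediate. For \(\alpha=0\) it holds because \(T\) is a homeomorphism onto a closed set.

\subsection{Moment geometry}
The \emph{rank} of \(\theta=(\mu,\Sigma)\) is \(\rank\Sigma\), and its \emph{state space} is \(\Sspace(\theta):=\mu+\Img\Sigma\). With \(\Sigma^+\) the Moore--Penrose inverse, the \emph{Mahalanobis radius} of \(x\in\Sspace(\theta)\) and the \emph{Mahalanobis ellipsoid} of radius \(r\ge0\) are
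\[
   t_\theta(x):=\sqrt{(x-\mu)^\top\Sigma^+(x-\mu)},
   \qquad
   E_r(\theta):=\{x\in\Sspace(\theta):t_\theta(x)\le r\}.
\]
We write \(\B_p\) and \(\B_{\Img\Sigma}\) for the closed Euclidean unit balls of \(\R^p\) and \(\Img\Sigma\).

\begin{definition}[Frame]
A \emph{frame} of \(\theta\in\M_d\) is an injective affine map \(F:\R^k\to\R^d\), \(k\ge1\), with \(F_*(0,I_k)=\theta\). Explicitly, \(F(z)=\mu+Lz\) with \(L\) injective and \(LL^\top=\Sigma\).
\end{definition}

\begin{lemma}[Frames are isometries]\label{lem:frame}
Every pair \(\theta=(\mu,\Sigma)\) of rank \(p\ge1\) has a frame. Each of its frames \(F\) has domain \(\R^p\) and range \(\Sspace(\theta)\), satisfies \(t_\theta(Fz)=\|z\|\), and gives
\begin{equation}\label{eq:frame}
   F(r\B_p)=E_r(\theta)=\mu+r\Sigma^{1/2}\B_{\Img\Sigma},\qquad r\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let \(F(z)=\mu+Lz\) be any frame. Since \(L^\top\) is surjective, \(\Img\Sigma=\Img L\), which gives the domain and the range. The equation \(\Sigma\Sigma^+\Sigma=\Sigma\) reads
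\[
   L\,(L^\top\Sigma^+L)\,L^\top=LL^\top.
\]
Canceling the injective \(L\) and the surjective \(L^\top\) leaves \(L^\top\Sigma^+L=I_p\). Hence \(t_\theta(Fz)=\|z\|\), and the first equality in \eqref{eq:frame} follows.

For existence take \(L=\Sigma^{1/2}V\), where the columns of \(V\) are an orthonormal basis of \(\Img\Sigma=\Img\Sigma^{1/2}\). As \(VV^\top\) projects onto this space, \(LL^\top=\Sigma\), and so the \(p\) columns of \(L\) are independent. This frame gives the second equality, because \(V\B_p=\B_{\Img\Sigma}\).
\end{proof}

\section{Affine consistency}\label{sec:affine}
A \emph{rule} \(\Phi\) assigns a fuzzy set \(\Phi(\theta)\) on \(\R^d\) to each \(\theta\in\M_d\), for every \(d\ge1\). It \emph{commutes} with an injective affine map \(T:\R^d\to\R^m\) if
\begin{equation}\label{eq:commute}
   \Phi(T_*\theta)=T\cdot\Phi(\theta)\qquad\text{for all }\theta\in\M_d.
\end{equation}

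\begin{definition}[Affine consistency \cite{SS}]
A rule is \emph{affine-consistent} if it commutes with
\begin{enumerate}[label=(\roman*)]
\item the invertible affine maps of each \(\R^d\) (\emph{coordinate neutrality}), and
\item the embeddings \(x\mapsto(x,0)\) of \(\R^d\) in \(\R^m\), \(m\ge d\) (\emph{ambient neutrality}).
\end{enumerate}
\end{definition}

Every injective matrix consists of the first columns of an invertible one. Every injective affine map is therefore a map of type (ii) followed by one of type (i). Since \eqref{eq:commute} passes to compositions, a rule is affine-consistent exactly when it commutes with all injective affine maps, as observed in \cite[Lemma~3.2]{SS}.

\subsection{Radial cut profile}
\begin{definition}[Radial cut profile \cite{SS}]
A function \(\rho:[0,1]\to[0,\infty)\) is a \emph{radial cut profile} if it is nonincreasing, left-continuous on \((0,1]\) and right-continuous at \(0\). Equivalently,
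\begin{equation}\label{eq:profile}
   \rho(\alpha)=\inf_{0<\gamma<\alpha}\rho(\gamma)\quad(\alpha>0),
   \qquad
   \rho(0)=\sup_{\gamma>0}\rho(\gamma).
\end{equation}
\end{definition}

\subsection{Characterization by affine consistency}
We can now state and prove \cite[Theorem~3.4]{SS}.

\begin{theorem}[Schneider and Schneider]\label{thm:main}
A rule \(\Phi\) with values in the classes \(\F_d\) is affine-consistent if and only if \(\Phi(\mu,0)\) is always the crisp singleton \(\{\mu\}\) and there are radial cut profiles \((\rho_p)_{p\ge1}\) such that
\begin{equation}\label{eq:main}
   C_\alpha\bigl(\Phi(\theta)\bigr)
   =E_{\rho_p(\alpha)}(\theta)
   =\mu+\rho_p(\alpha)\Sigma^{1/2}\B_{\Img\Sigma}
\end{equation}
for all \(\theta=(\mu,\Sigma)\) of rank \(p\ge1\) and all \(0\le\alpha\le1\). The profiles are unique, and every sequence of profiles occurs.
\end{theorem}

\begin{proof}
\emph{Necessity.}
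Orthogonal maps fix the pair \((0,I_p)\), so they preserve the \(\alpha\)-cut of \(\Phi(0,I_p)\). Let \(\rho_p(\alpha)\) be the largest norm attained on this cut. The cut contains the whole sphere of that radius and is convex, so it equals \(\rho_p(\alpha)\B_p\). For these balls \eqref{eq:cuts} becomes \eqref{eq:profile}, so \(\rho_p\) is a profile. If \(F\) is a frame of a pair \(\theta\) of rank \(p\), then \(\Phi(\theta)=F\cdot\Phi(0,I_p)\) by \eqref{eq:commute}. Hence, by \eqref{eq:image} and \eqref{eq:frame},
\[
   C_\alpha\bigl(\Phi(\theta)\bigr)=F\bigl(\rho_p(\alpha)\B_p\bigr)=E_{\rho_p(\alpha)}(\theta).
\]
The dilation \(x\mapsto\mu+2(x-\mu)\) fixes \((\mu,0)\), so it preserves each cut of \(\Phi(\mu,0)\). The only nonempty bounded set that it preserves is \(\{\mu\}\).

\smallskip\noindent
\emph{Sufficiency.}
Let \(T\) be injective and affine. At rank zero, \eqref{eq:commute} says that \(T\{\mu\}=\{T\mu\}\). If \(\theta\) has rank \(p\ge1\) and frame \(F\), then \(T\circ F\) is a frame of \(T_*\theta\). Thus \(T_*\theta\) has rank \(p\) too, and \eqref{eq:frame} gives
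\[
   T\,E_r(\theta)=(T\circ F)(r\B_p)=E_r(T_*\theta).
\]
With \(r=\rho_p(\alpha)\), the two sides of \eqref{eq:commute} have the same cuts.

\smallskip\noindent
\emph{Uniqueness and existence.}
By \eqref{eq:main}, \(\rho_p(\alpha)\) must be the radius of the \(\alpha\)-cut of \(\Phi(0,I_p)\). Given any profiles and a pair \(\theta\) of rank \(p\ge1\), let \(\pi(x)\) be the supremum of those \(\gamma\in(0,1]\) with \(x\in E_{\rho_p(\gamma)}(\theta)\), or \(0\) if there are none. For \(\alpha>0\), we have \(\pi(x)\ge\alpha\) exactly when \(x\in E_{\rho_p(\gamma)}(\theta)\) for all \(0<\gamma<\alpha\). The two parts of \eqref{eq:profile} now show that \(\pi\) has the cuts \eqref{eq:main} for \(\alpha>0\) and for \(\alpha=0\), so it defines a fuzzy vector.
\end{proof}

\begin{remark}[Comparison with the original proof]
Step~1 in \cite{SS} stretches the null directions of \(\operatorname{diag}(I_p,0)\) and derives a contradiction with compactness. Step~4 compares the radii \(r_{d,p}\) found in different dimensions. Neither argument is needed above, because ambient neutrality, which enters there only in Step~4, is used here from the start. Step~2 is the rotation argument, which we need only for \(d=p\). Step~3 and the sufficiency part each compute support functions and invoke the theorem that these determine compact convex sets. The cancellation in Lemma~\ref{lem:frame} replaces both computations and that theorem.
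\end{remark}

\subsection{Role of the assumptions}
At positive rank, the assumptions on the cuts served only to recognize a ball. The frame argument therefore applies without them. The following result is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Arbitrary fuzzy sets]\label{prop:general}
A rule \(\Phi\) with values in arbitrary fuzzy sets is affine-consistent if and only if there are functions \(f_0:\{0\}\to[0,1]\) and \(f_p:[0,\infty)\to[0,1]\), \(p\ge1\), such that, for every pair \(\theta\) of rank \(p\ge0\),
\begin{equation}\label{eq:general}
   \pi_{\Phi(\theta)}(x)=
   \begin{cases}
      f_p\bigl(t_\theta(x)\bigr),&x\in\Sspace(\theta),\\
      0,&x\notin\Sspace(\theta).
   \end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Let \(\Phi\) be affine-consistent. For \(p\ge1\), the membership function of \(\Phi(0,I_p)\) is orthogonally invariant, so it has the form \(f_p(\|z\|)\). Applying a frame gives \eqref{eq:general} by Lemma~\ref{lem:frame}. For \(p=0\), let \(\eta\) be the fuzzy set assigned to \((0,0)\in\M_1\). For any \(v\ne0\), \eqref{eq:commute} shows that \(\Phi(\mu,0)\) is the image of \(\eta\) under \(s\mapsto\mu+sv\). In particular, the images of \(\eta\) along the two coordinate axes of \(\R^2\) agree. The axes meet only at the origin, so \(\pi_\eta\) vanishes away from \(0\). This gives \eqref{eq:general} with \(f_0(0)=\pi_\eta(0)\).

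Conversely, assume \eqref{eq:general}. At rank zero, \eqref{eq:commute} is immediate. For \(p\ge1\), let \(\eta_p\) be the fuzzy set on \(\R^p\) with membership function \(f_p(\|z\|)\). By Lemma~\ref{lem:frame}, \(\Phi(\theta)=F\cdot\eta_p\) for every frame \(F\) of every pair \(\theta\) of rank \(p\). Hence \(\Phi(T_*\theta)=(T\circ F)\cdot\eta_p=T\cdot\Phi(\theta)\) for every injective affine \(T\).
\end{proof}

The nonconvex and the noncompact example in \cite[Section~3.4]{SS}, namely the Mahalanobis unit sphere and the whole state space, are the cases \(f_p=\mathbf 1_{\{1\}}\) and \(f_p\equiv1\) for \(p\ge1\), with \(f_0(0)=1\).

\section{Conclusion}\label{sec:conclusion}
At positive rank, an affine-consistent rule is determined by its values at the pairs \((0,I_p)\). These values are radial, and frames turn the Euclidean radius into the Mahalanobis radius. The two neutrality conditions alone thus force membership to vanish off the state space and to depend on it only through rank and radius. Nonempty compact convex cuts are then ellipsoids.

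\paragraph{Scope and further research}
Our proof uses both neutrality conditions together, as the theorem permits. Steps~1--3 in \cite{SS} also describe fuzzy-vector rules that are only coordinate-neutral, and we make no claim about that weaker hypothesis. Nor have we revisited the separate results of \cite{SS} on carrying and sparsest realizations. For the extension to third moments proposed there, it would be natural to study the standard pairs together with a third-order tensor and the orthogonal maps that preserve it.

\end{document}
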